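\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of Semiglobal Tracking for DNN-Based Adaptive RISE Control of Dual-Arm Aerial Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang \emph{et al}. obtain asymptotic position tracking for a dual-arm aerial manipulator by combining RISE (robust integral of the sign of the error) feedback with an adaptive DNN (deep neural network). Their proof uses an integral auxiliary function, a Lyapunov term for the weight errors, a layer-by-layer cancellation, and several cross-term estimates. This paper replaces these steps with one energy identity, found by dividing the error equation by the feedback gain and multiplying it by a freely chosen filtered error. The plant and the controller are unchanged. The disturbance and its first two derivatives are bounded, as are the first three derivatives of the reference. The friction and the activations have locally Lipschitz derivatives, and a standard projection confines the weights. Under a weaker form of the original condition on the signum gain, the tracking errors converge exponentially for all positive filter gains, provided that the feedback gain is large enough for the given bounded set of initial errors. This contains the original theorem.
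\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{multirotor} that carries two moving arms is subject to forces that are hard to model or measure. RISE feedback suits this situation, since it rejects smooth disturbances with a continuous input. Wang \emph{et al}. \cite{wang} add a DNN feedforward term whose layers are all adapted online. Their main theorem states that the tracking errors tend to zero if the signum gain satisfies a stated inequality and the feedback gain is large enough.

Their analysis follows an established pattern. Xian \emph{et al}. \cite{xian} introduce the feedback together with an integral auxiliary function, now called the $P$-function, whose nonnegativity needs a separate proof. Patre \emph{et al}. \cite{patre08} incorporate a neural network and place its weight errors in the Lyapunov function. Shin \emph{et al}. \cite{shin} apply this structure to a rotorcraft. For the deep network in \cite{wang}, the approach requires an auxiliary vector for each layer, and it produces restrictions on the filter gains that are absent from the statement of the theorem. The integral $P$-function remains in use, for example by Gkesoulis \emph{et al}. \cite{gkesoulis}.

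Parts of this pattern have already been improved. For linearly parameterized uncertainty, Patre \emph{et al}. \cite{patre11} separate the controller from the update law by using only bounds on the estimates and their derivatives. Patil \emph{et al}. \cite{patil22} prove exponential convergence with a new $P$-function, and Nino \emph{et al}. \cite{nino} extend it to networks of agents. The shortest RISE calculation known to us is that of Patil \cite[Lemma 1]{patil26}, for a nonadaptive observer. It uses a potential of the form $\beta|e|-Ne$, credited there to \cite{patil22}, with no integral term, and it absorbs $\dot N$ in the decay of that potential. We borrow this potential, this treatment of $\dot N$, and the modular viewpoint of \cite{patre11}.

These analyses multiply the error equation by the filtered error that the controller prescribes. The step taken here is to choose a different multiplier, which contains the inverse feedback gain and a free parameter. A free parameter of this kind is familiar from the Popov criterion \cite[Sec.~7.1]{khalil}. The contributions are as follows:
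\begin{enumerate}
\item The theorem of \cite{wang} is derived from a single identity. The multiplier generates the whole Lyapunov function, and its dissipation appears directly as a sum of squares plus the potential. The proof needs no integral $P$-function, ideal weights, layerwise cancellation, Young's inequality, or Barbalat's lemma.
\item Under the boundedness, smoothness, and projection hypotheses used in \cite{wang} (Assumptions \ref{a1}--\ref{a3} below), the same proof gives exponential convergence for all positive filter gains and a weaker condition on the signum gain. As in \cite{wang}, the result is semiglobal: the required feedback gain depends on the size of the initial error.
\end{enumerate}

Section \ref{sec:mod} recalls the model, and Section \ref{sec:con} recalls the controller and derives the error equation. Section \ref{sec:sta} proves the theorem. Section \ref{sec:cmp} compares it with earlier analyses, and Section \ref{sec:end} concludes.

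\section{Modeling}\label{sec:mod}

After gravity and the known centrifugal force are compensated, the translational dynamics are \cite[eq.~(6)]{wang}
\begin{align}\label{model}
m_t\ddot{\bm p}+\bm F_f(\dot{\bm p})+\bm F=\bm U .
\end{align}
Here $m_t>0$ is the total mass, $\bm p\in\mathbb R^3$ is the position of the multirotor, $\bm F_f$ is the unknown friction, and $\bm U$ is the input. The signal $\bm F(t)$ collects the external disturbance and the remaining reaction of the arms. The desired position is $\bm p_d(t)$. The following hypothesis restates Assumption 1 and Property 1 of \cite{wang}.

\begin{assumption}\label{a1}
The signals $\bm F,\dot{\bm F},\ddot{\bm F}$ are bounded by fixed constants. The trajectory $\bm p_d$ is of class $C^3$, and $\dot{\bm p}_d,\ddot{\bm p}_d,\dddot{\bm p}_d$ are bounded.
\end{assumption}

\section{DNN-Based Adaptive RISE Control}\label{sec:con}

\subsection{Filtered tracking errors}
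For filter gains $k_1,k_2>0$, define
\begin{align}\label{errors}
\bm e_1=\bm p-\bm p_d,\quad
\bm e_2=\dot{\bm e}_1+k_1\bm e_1,\quad
\bm r=\dot{\bm e}_2+k_2\bm e_2,
\end{align}
and $\bm z=[\bm e_1^\top,\bm e_2^\top,\bm r^\top]^\top$. The analysis also uses
\begin{align}\label{s}
\bm s=\dot{\bm e}_2+\alpha\bm e_2,
\end{align}
where $\alpha>0$ is chosen in Section \ref{sec:sta} and does not enter the controller. Each of $\dot{\bm e}_1,\dot{\bm e}_2,\ddot{\bm e}_1,\bm s$ is a linear function of $\bm z$ whose coefficients depend only on $k_1,k_2,\alpha$.

\subsection{DNN feedforward term}
With input $\bm x_d=[\dot{\bm p}_d^\top,1]^\top$ and activation vectors $\bm\phi_i$, the network output is
\begin{align}
\bm\Phi(\bm\theta,\dot{\bm p}_d)
=\hat V_k^\top\bm\phi_k\big(\cdots\hat V_1^\top\bm\phi_1(\hat V_0^\top\bm x_d)\cdots\big),
\end{align}
where $\bm\theta$ lists the entries of $\hat V_0,\dots,\hat V_k$. Write $\bm\Phi_\theta$ and $\bm\Phi_v$ for its Jacobians in the first and second argument, evaluated at $(\bm\theta,\dot{\bm p}_d)$. The update law of \cite{wang} is
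\begin{align}\label{update}
\dot{\hat V}_i=\mathrm{proj}\big(&-\Gamma_i\hat{\bm\phi}_i'\hat V_{i-1}^\top\cdots\hat{\bm\phi}_1'\hat V_0^\top\dot{\bm x}_d\nonumber\\
&\cdot\bm e_2^\top\hat V_k^\top\hat{\bm\phi}_k'\cdots\hat V_{i+1}^\top\hat{\bm\phi}_{i+1}'\big),
\end{align}
for $i=0,\dots,k$. Here $\Gamma_i$ is a constant gain matrix and $\hat{\bm\phi}_i'$ is the Jacobian of $\bm\phi_i$ at the current input of layer $i$.

The next two hypotheses spell out what is used implicitly in the estimates \cite[eqs.~(38), (39)]{wang}. The second lists the usual properties of a continuous projection \cite[App.~E]{kkk}.

\begin{assumption}\label{a2}
The maps $\bm F_f$ and $\bm\phi_i$ have locally Lipschitz first derivatives. For example, they may be of class $C^2$.
\end{assumption}

\begin{assumption}\label{a3}
The projection is continuous, satisfies $\|\mathrm{proj}(Y)\|\le c_p\|Y\|$ for a constant $c_p$, and keeps $\bm\theta$ in a fixed compact set $\Theta$ that contains $\bm\theta(0)$.
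\end{assumption}

The argument of the projection in (\ref{update}) is linear in $\bm e_2$. Its coefficients are continuous functions of $(\bm\theta,\dot{\bm p}_d,\ddot{\bm p}_d)$, which stays in a fixed compact set. Hence, for a constant $c_\theta$,
\begin{align}\label{weights}
\bm\theta\in\Theta,\qquad\|\dot{\bm\theta}\|\le c_\theta\|\bm e_2\| .
\end{align}
The estimates below use the update law only through (\ref{weights}).

\subsection{Controller and error equation}
Let $K_s$ and $B_1=\mathrm{diag}(\beta_1,\beta_2,\beta_3)$ be positive diagonal matrices, with smallest diagonal entries $k_{s\min}$ and $\beta_{\min}$. Put $K=K_s+I=\mathrm{diag}(K_1,K_2,K_3)$. The controller of \cite{wang} is
\begin{align}
\bm U={}&\bm\mu+\bm\Phi(\bm\theta,\dot{\bm p}_d)+m_t\ddot{\bm p}_d,\label{U}\\
\bm\mu={}&-K[\bm e_2(t)-\bm e_2(0)]-\int_0^t(k_2K\bm e_2+B_1\bm\sigma)\,\mathrm d\tau,\label{mu}
\end{align}
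where $\bm\sigma=\mathrm{sgn}(\bm e_2)$. We allow any value $\sigma_j\in[-1,1]$ when $e_{2j}=0$, so both Carath\'eodory and Filippov solutions are covered. Relations between derivatives are understood almost everywhere.

The state consists of $\bm p,\dot{\bm p},\bm\theta$ and the integral in (\ref{mu}). It obeys a differential inclusion whose right side is upper semicontinuous with nonempty compact convex values. For such an inclusion, a locally absolutely continuous solution starts from every initial state, and a maximal solution can end in finite time only if it is unbounded \cite[\S7]{filippov}. This is the only cited result that the proof uses.

Substituting (\ref{U}) into (\ref{model}) gives
\begin{align}\label{acc}
m_t\ddot{\bm e}_1=\bm\mu+\bm\Phi(\bm\theta,\dot{\bm p}_d)-\bm F_f(\dot{\bm p})-\bm F .
\end{align}
The right side is locally absolutely continuous, and hence so is $\bm z$. Differentiate (\ref{acc}), using $\dot{\bm\mu}=-K\bm r-B_1\bm\sigma$ and $\dot{\bm s}=\dddot{\bm e}_1+k_1\ddot{\bm e}_1+\alpha\dot{\bm e}_2$. The result is the error equation
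\begin{align}\label{loop}
m_t\dot{\bm s}+K\bm r+(B_1\bm\sigma-\bm N)=\bm G,
\end{align}
where
\begin{align}
\bm N={}&[\bm\Phi_v-\bm F_f'(\dot{\bm p}_d)]\ddot{\bm p}_d-\dot{\bm F},\label{N}\\
\bm G={}&m_t(k_1\ddot{\bm e}_1+\alpha\dot{\bm e}_2)+\bm\Phi_\theta\dot{\bm\theta}-\bm F_f'(\dot{\bm p})\ddot{\bm e}_1\nonumber\\
&-[\bm F_f'(\dot{\bm p})-\bm F_f'(\dot{\bm p}_d)]\ddot{\bm p}_d .\label{G}
\end{align}

\begin{lemma}\label{lem}
Let Assumptions \ref{a1}--\ref{a3} hold. Along every solution, $\bm N$ is locally absolutely continuous and
\begin{align}\label{Nbound}
\|\bm N\|\le\zeta,\qquad\|\dot{\bm N}\|\le\gamma(1+\|\bm e_2\|),
\end{align}
with constants $\zeta,\gamma$ independent of $K_s$, $B_1$, $\alpha$, and the solution. For each $\alpha,R>0$ there is a constant $c$, independent of $K_s$, such that
\begin{align}\label{Gbound}
\|\bm G\|\le c\|\bm z\|\quad\text{whenever }\|\bm e_1\|,\|\bm e_2\|\le R .
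\end{align}
\end{lemma}

\begin{IEEEproof}
By Assumption \ref{a2}, $\bm N+\dot{\bm F}$ is a locally Lipschitz function of $(\bm\theta,\dot{\bm p}_d,\ddot{\bm p}_d)$. This point stays in a fixed compact set, on which the function is bounded and Lipschitz. By (\ref{weights}), its speed is at most a constant times $1+\|\bm e_2\|$. Since $\dot{\bm F}$ and $\ddot{\bm F}$ are bounded, (\ref{Nbound}) follows.

If $\|\bm e_1\|,\|\bm e_2\|\le R$, then $\dot{\bm p}_d$ and $\dot{\bm p}=\dot{\bm p}_d+\bm e_2-k_1\bm e_1$ lie in a fixed ball, on which $\bm F_f'$ is bounded and Lipschitz. Also $\bm\Phi_\theta$ is bounded. Each term of (\ref{G}) is therefore at most a constant times one of $\|\ddot{\bm e}_1\|,\|\dot{\bm e}_2\|,\|\bm e_2\|,\|\dot{\bm e}_1\|$, which gives (\ref{Gbound}).
\end{IEEEproof}

From now on, $\zeta$ may be any bound on $\|\bm N\|$ that is independent of $K_s$. The signum gain is required to satisfy
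\begin{align}\label{gain}
\beta_{\min}>\zeta .
\end{align}

\section{Stability Analysis}\label{sec:sta}

\begin{theorem}\label{thm}
Consider the system (\ref{model}) with the controller (\ref{U}), (\ref{mu}) and the update law (\ref{update}). Let Assumptions \ref{a1}--\ref{a3} and (\ref{gain}) hold, and let $k_1,k_2>0$. For every bounded set of initial errors $(\bm e_1(0),\dot{\bm e}_1(0))$ there is a number $k^*$ with the following property. If $k_{s\min}\ge k^*$, then every maximal solution starting in this set exists for all $t\ge0$ and satisfies
\begin{align}\label{exp}
\|\bm z(t)\|\le Me^{-\lambda t}
\end{align}
for some constants $M,\lambda>0$. In particular, $\lim_{t\to\infty}\bm z=\bm 0$.
\end{theorem}

\begin{IEEEproof}
Put $b=\beta_{\min}-\zeta>0$ and $\alpha=1+\gamma/b$.

\emph{The identity.} Multiply (\ref{loop}) by $\bm s^\top K^{-1}$ and consider the three terms on the left. The first is the derivative of $\frac{m_t}{2}\bm s^\top K^{-1}\bm s$. By (\ref{errors}) and (\ref{s}), the second is
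\begin{align*}
\bm s^\top\bm r&=\|\dot{\bm e}_2\|^2+(\alpha+k_2)\bm e_2^\top\dot{\bm e}_2+\alpha k_2\|\dot{\bm e}_1+k_1\bm e_1\|^2\\
&=\dot H+D,
\end{align*}
where
\begin{align*}
H&=\alpha k_1k_2\|\bm e_1\|^2+\tfrac12(\alpha+k_2)\|\bm e_2\|^2,\\
D&=\|\dot{\bm e}_2\|^2+\alpha k_2\big(\|\dot{\bm e}_1\|^2+k_1^2\|\bm e_1\|^2\big).
\end{align*}
Neither depends on $K_s$, and $D$ is a positive definite quadratic form in $\bm z$. For the third term, put $W=\bm e_2^\top K^{-1}(B_1\bm\sigma-\bm N)$, so that
\begin{align}\label{W}
W=\sum_{j=1}^3\frac{\beta_j|e_{2j}|-N_je_{2j}}{K_j}\ge b\,\|K^{-1}\bm e_2\| .
\end{align}
The locally Lipschitz function $|e_{2j}|$ is differentiable at almost every $t$. Its derivative there is $\sigma_j\dot e_{2j}$, because $\tau\mapsto|e_{2j}(\tau)|-\sigma_j(t)e_{2j}(\tau)$ is nonnegative and vanishes at $\tau=t$ (this fact is standard; cf.\ \cite{kamalapurkar}). So the third term equals $\dot W+\alpha W+\bm e_2^\top K^{-1}\dot{\bm N}$. Adding the three terms, the locally absolutely continuous function
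\begin{align}\label{E}
E=\tfrac{m_t}{2}\bm s^\top K^{-1}\bm s+H+W
\end{align}
satisfies
\begin{align}\label{identity}
\dot E+D+\alpha W=\bm s^\top K^{-1}\bm G-\bm e_2^\top K^{-1}\dot{\bm N}.
\end{align}

\emph{The estimate.} By (\ref{W}), $\gamma\|K^{-1}\bm e_2\|\le(\alpha-1)W$. Thus (\ref{Nbound}) and (\ref{identity}) give
\begin{align}\label{est}
\dot E+D+W\le\frac{\|\bm s\|\,\|\bm G\|+\gamma\|\bm e_2\|^2}{k_{s\min}} .
\end{align}
Since $\bm\mu(0)=\bm 0$, equation (\ref{acc}) bounds $\bm z(0)$ on the given set independently of $K_s$. As $K_j\ge1$, it follows that $E(0)<E_0$ for a constant $E_0$ independent of $K_s$.

While $E\le E_0$, we have $H\le E_0$, which bounds $\bm e_1$ and $\bm e_2$. By (\ref{Gbound}), the numerator in (\ref{est}) is then at most $CD$, with $C$ independent of $K_s$. Take $k^*=2C$, and choose $\lambda\in(0,\frac12]$ so small that $4\lambda(\frac{m_t}{2}\|\bm s\|^2+H)\le D$ for all $\bm z$. For $k_{s\min}\ge k^*$,
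\begin{align}
\dot E\le-\tfrac12D-W\le-2\lambda E\quad\text{while }E\le E_0 .
\end{align}
Hence $E$ never reaches $E_0$, and $E(t)\le E_0e^{-2\lambda t}$ as long as the solution exists. Since $W\ge0$ and $E-W$ is a positive definite quadratic form in $\bm z$, this gives (\ref{exp}). The state is then bounded on bounded time intervals, so the solution exists for all $t\ge0$.
\end{IEEEproof}

\section{Comparison With Earlier Analyses}\label{sec:cmp}

\subsection{Recovery of the Original Theorem}
Theorem 1 of \cite{wang} asserts that $\bm z\to\bm 0$ if $K_s$ is large enough and
\begin{align}\label{old}
\beta_{\min}>\zeta_1+\zeta_2+k_2^{-1}(\zeta_3+\zeta_4).
\end{align}
The $\zeta_i$ are positive constants, and $\zeta_1,\zeta_2$ bound the norms of the vectors $\bm N_d$ and $\bm N_\eta=\bm N_{\eta_1}+\bm N_{\eta_2}$ defined in \cite[eqs.~(35)--(37)]{wang}. In the sum $\bm N_\eta$ the layerwise terms cancel, and these definitions reduce to
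\begin{align*}
\bm N_d&=-\bm F_f'(\dot{\bm p}_d)\ddot{\bm p}_d-\dot{\bm F},\\
\bm N_\eta&=\hat V_k^\top\hat{\bm\phi}_k'\cdots\hat V_1^\top\hat{\bm\phi}_1'\hat V_0^\top\dot{\bm x}_d=\bm\Phi_v\ddot{\bm p}_d .
\end{align*}
Their sum is (\ref{N}), so we may take $\zeta=\zeta_1+\zeta_2$. Then (\ref{old}) implies (\ref{gain}), and Theorem \ref{thm} contains the original statement. The last term of (\ref{old}) is unnecessary, because the size of $\dot{\bm N}$ now affects the required $K_s$ instead of $B_1$.

The proof in \cite{wang} also requires $k_1>\frac12$ and $k_2>1+\zeta_5$, where $\zeta_5$ is the coefficient of $\|\bm e_2\|$ in its bound on $\dot{\bm N}_\eta$. These conditions are not needed here. In particular, the experimental value $k_2=0.5$ in \cite{wang} is admissible, although we do not claim that the experimental $K_s$ and $B_1$ meet our conditions.

\subsection{Dependence on the Initial Error}
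In \cite[eq.~(53)]{wang}, ``large enough'' means that $k_{s\min}$ dominates a nondecreasing function of $\|\bm z\|$, so that result is semiglobal too. If $\bm F_f'$ is bounded, Theorem \ref{thm} is global. Indeed, $\|\bm F_f'(\dot{\bm p})-\bm F_f'(\dot{\bm p}_d)\|$ is then at most a constant times $\|\dot{\bm e}_1\|$, by Assumption \ref{a2} when $\|\dot{\bm e}_1\|\le1$ and by boundedness otherwise. So $c$, $C$, and $k^*$ do not depend on the initial set.

Assumptions \ref{a1}--\ref{a3} alone do not permit a global statement. Fix the gains, and take $\bm p_d=\bm F=\bm 0$, $\bm p(0)=\bm 0$, and $\bm F_f(\bm v)=-[v_1^3,0,0]^\top$. Let $v$ be the first component of $\dot{\bm p}$, with $v(0)\ge1$. As long as $t\le1$ and $v$ has been increasing, the first component of $\bm U$ is at most $c'v$ in magnitude, with $c'$ independent of $v(0)$. If $v(0)^2>\max\{2c',m_t\}$, then $m_t\dot v\ge v^3/2$. Thus $v$ keeps increasing and escapes by the time $m_t/v(0)^2<1$.

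\subsection{Steps Removed From the Proof}
The proof in \cite{wang} introduces ideal weights and a reconstruction error, and splits $\bm N$ into three parts by means of an auxiliary vector for each layer. It then proves that an integral $P$-function is nonnegative and cancels the weight errors through trace identities. The resulting derivative is only negative semidefinite, so convergence needs a further argument of Barbalat type. None of these steps occurs above. This saving comes from bringing the ideas of \cite{patre11,patil22,patil26} to the deep network.

The further saving comes from the multiplier. If one combines those ideas but keeps the usual multiplier $\bm r$, the linear feedback contributes only $-\bm r^\top K\bm r$, which is not definite in $\bm z$. Quadratic terms in $\bm e_1$ and $\bm e_2$ must then be added by hand. Their cross terms, the product of $\bm r$ with the remainder, and the term $\gamma\|\bm e_2\|^2$ caused by adaptation must each be dominated. Terms of these kinds are usually handled by Young's inequality or by completing squares, together with lower bounds on the filter gains \cite{wang,nino} or tuned weights in the Lyapunov function \cite{gkesoulis}.

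With the multiplier $K^{-1}\bm s$, the feedback contributes exactly $\dot H+D$, and $D$ is already positive definite. Everything left over appears in the single fraction in (\ref{est}), which one choice of gain controls.

\section{Conclusions}\label{sec:end}
The tracking theorem of \cite{wang} follows from the energy identity (\ref{identity}) and elementary Lipschitz bounds. Under Assumptions \ref{a1}--\ref{a3} and the gain condition (\ref{gain}), a sufficiently large feedback gain yields semiglobal exponential tracking for all positive filter gains. The estimates use only the smoothness of the network and the bounds (\ref{weights}), so the argument is the same for every depth. For the same reason, it does not show that the weights converge or that adaptation improves the transient. Quantifying that benefit requires a separate analysis.

\begin{thebibliography}{13}

\bibitem{wang}
Y. Wang, H. Yu, S. Wu, Z. Yang, J. Han, Y. Fang, and X. Liang, ``Adaptive RISE control for dual-arm unmanned aerial manipulator systems with deep neural networks,'' arXiv:2504.05985, 2025.

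\bibitem{xian}
B. Xian, D. M. Dawson, M. S. de Queiroz, and J. Chen, ``A continuous asymptotic tracking control strategy for uncertain nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 7, pp. 1206--1211, 2004.

\bibitem{patre08}
P. M. Patre, W. MacKunis, K. Kaiser, and W. E. Dixon, ``Asymptotic tracking for uncertain dynamic systems via a multilayer neural network feedforward and RISE feedback control structure,'' \emph{IEEE Trans. Autom. Control}, vol. 53, no. 9, pp. 2180--2185, 2008.

\bibitem{shin}
J. Shin, H. J. Kim, Y. Kim, and W. E. Dixon, ``Autonomous flight of the rotorcraft-based UAV using RISE feedback and NN feedforward terms,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 20, no. 5, pp. 1392--1399, 2012.

\bibitem{gkesoulis}
A. K. Gkesoulis, C. K. Verginis, G. C. Karras, and C. P. Bechlioulis, ``Integrating prescribed performance and RISE control for asymptotic tracking of uncertain high-order nonlinear systems,'' arXiv:2610.04465, 2026.

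\bibitem{patre11}
P. M. Patre, W. MacKunis, K. Dupree, and W. E. Dixon, ``Modular adaptive control of uncertain Euler--Lagrange systems with additive disturbances,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 1, pp. 155--160, 2011.

\bibitem{patil22}
O. S. Patil, A. Isaly, B. Xian, and W. E. Dixon, ``Exponential stability with RISE controllers,'' \emph{IEEE Control Syst. Lett.}, vol. 6, pp. 1592--1597, 2022.

\bibitem{nino}
C. F. Nino, O. S. Patil, S. C. Edwards, and W. E. Dixon, ``Distributed RISE-based control for exponential heterogeneous multi-agent target tracking of second-order nonlinear systems,'' arXiv:2503.14418, 2025.

\bibitem{patil26}
O. S. Patil, ``Output feedback RISE controllers with exponential tracking,'' arXiv:2612.14362, 2026.

\bibitem{khalil}
H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Upper Saddle River, NJ: Prentice Hall, 2002.

\bibitem{kkk}
M. Krsti\'c, I. Kanellakopoulos, and P. V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. New York: Wiley, 1995.

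\bibitem{filippov}
A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Dordrecht: Kluwer, 1988.

\bibitem{kamalapurkar}
R. Kamalapurkar, J. A. Rosenfeld, J. Klotz, R. J. Downey, and W. E. Dixon, ``Supporting lemmas for RISE-based control methods,'' arXiv:1306.3432, 2013.

\end{thebibliography}

\end{document}
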